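# A Subexponential Approximation Scheme and a Conditional Lower Bound for a Nested Quadratic Knapsack Problem and its Scheduling Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing the total weighted completion time of resumable jobs on a single machine with one non-availability interval is known to admit a fully polynomial-time approximation scheme (FPTAS). We determine what happens when a second interval is added. For every fixed number $k\ge2$ of intervals there is no FPTAS unless $\mathcal P=\mathcal{NP}$. On the other hand, a $(1+\varepsilon)$-approximate schedule can be found in $2^{O(\varepsilon^{-1/4}\log^5(1/\varepsilon))}|I|^{O(1)}$ time, where $|I|$ is the input length and the constants depend on $k$. Under the Exponential Time Hypothesis, no scheme runs in $2^{o(\varepsilon^{-1/4})}|I|^{O(1)}$ time, so the exponent $1/4$ is best possible. The same results hold for planning $k$ maintenance periods with deadlines. They are all derived from a quadratic knapsack problem with nested constraints.

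**Keywords** Quadratic knapsack · Single machine scheduling · Total weighted completion time · Availability constraints · Approximation scheme · Exponential Time Hypothesis

## 1 Introduction

This paper deals with the following problem of distributing $n$ items among blocks $0,1,\dots,k$:

$$
\begin{aligned}
\text{Minimize}\quad & Z=\sum_{a=0}^k\sum_{i\le j}p_iw_jx_{ia}x_{ja}+\sum_{a<b}\sum_{i,j}p_iw_jx_{ia}x_{jb}+\sum_{a=0}^k\sum_jD_aw_jx_{ja}\\
\text{Subject to}\quad & \sum_{a<l}\sum_jp_jx_{ja}\le s_l,\quad l=1,\dots,k,\\
&\sum_{a=0}^kx_{ja}=1,\quad x_{ja}\in\{0,1\},\quad j=1,\dots,n.
\end{aligned}\tag{1}
$$

We refer to (1) as the *Nested Quadratic Knapsack Problem*, or problem (NQKP). Each item $j\in N=\{1,\dots,n\}$ has a positive integer size $p_j$ and a positive integer weight $w_j$. The items are numbered so that the ratios $\rho_j=p_j/w_j$ do not decrease. The capacities are integers with $0\le s_1\le\dots\le s_k$. Further, $D_0=0$ and $D_a=\Delta_1+\dots+\Delta_a$ for positive integers $\Delta_l$. Throughout, $k$ is fixed, and the constants in the $O$-notation may depend on it.

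Problem (NQKP) models two single machine problems of minimizing the total weighted completion time $\sum w_jC_j$. In the first, denoted by $1|h(k),Res|\sum w_jC_j$, the machine is unavailable during $k$ given intervals, and an interrupted job is resumed when the interval ends. In the second, denoted by $1|C_{MP_l}\le d_l|\sum w_jC_j$, the scheduler has to place $k$ maintenance periods, each with its own deadline.

An *approximation scheme* receives an instance $I$ and a number $\varepsilon>0$, and returns a feasible solution whose value is at most $1+\varepsilon$ times the optimum. It is an *FPTAS* if its running time is polynomial in $|I|$ and $1/\varepsilon$. The *Exponential Time Hypothesis* (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in $O(2^{cn})$ time. All algorithms considered here are deterministic.

For $k=1$, Kellerer and Strusevich [9] derive an FPTAS for both scheduling problems from their scheme for the symmetric quadratic knapsack problem. They also point out that a second interval rules out any constant ratio if interrupted jobs must be restarted, unless $\mathcal P=\mathcal{NP}$. This suggests asking how much a second interval costs when jobs are resumed, and likewise a second maintenance period.

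The answer lies between known results. For fixed $k$ the problem is solvable in pseudopolynomial time, so strong NP-hardness cannot be used to exclude an FPTAS. The best scheme that we know of for $k\ge2$ is due to Megow and Verschae [11], and its dependence on the accuracy is $2^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}$.

We give a scheme for every fixed $k$ in which the dependence on the accuracy is $2^{O(\varepsilon^{-1/4}\log^5(1/\varepsilon))}$. We also prove that already for $k=2$ an FPTAS would imply $\mathcal P=\mathcal{NP}$, and a dependence of $2^{o(\varepsilon^{-1/4})}$ would contradict the ETH. A similar pair of almost matching subexponential bounds, with exponent $1/2$, has been obtained for load balancing on parallel machines by Chen et al. [2].

Section 2 contains the scheme and the lower bound for problem (NQKP). Section 3 transfers them to fixed non-availability intervals and reviews earlier work on that model. Section 4 treats maintenance periods, and Sect. 5 lists open questions.

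## 2 Nested Quadratic Knapsack Problem

We describe a solution as an *assignment* $x$, writing $x_j=a$ if item $j$ is in block $a$. For a set $J$ of items, $p(J)$ and $w(J)$ are its total size and weight, and $J_a$ is its part in block $a$. Define

$$y_l=\sum_{a<l}p(N_a),\qquad \omega_l=\sum_{a\ge l}w(N_a),\qquad \kappa=k(k+1)/2.$$

We call $y_1,\dots,y_k$ the *loads*, and use the same term for assignments of a subset of $N$.

Line up the blocks in the order $0,\dots,k$, with the items of each block in the order of their numbering. If $T_j$ is the total size of the items up to and including $j$, then

$$Z(x)=\sum_jw_j(T_j+D_{x_j}).\tag{2}$$

By Smith's rule [14], no other order within the blocks makes this sum smaller.

We also need an integral form of $Z$, in the spirit of Eastman et al. [4]. For $r\ge0$, let $U_a(r)$ be the weight of the items in block $a$ whose ratio exceeds $r$, and put $R_a(r)=\omega_{a+1}+U_a(r)$. Notice that $\omega_{a+1}\le R_a\le\omega_a$, so that $R_0\ge\dots\ge R_k$. Integrals without limits are taken over $r\ge0$. We have $\int U_a=p(N_a)$ and $\int U_a^2=\sum_{i,j\in N_a}w_iw_j\min\{\rho_i,\rho_j\}$. Hence

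$$Z(x)=\Gamma+\sum_{l=1}^k\Delta_l\omega_l+\sum_{a=0}^k\int\Big(\omega_{a+1}U_a+\tfrac12U_a^2\Big),\qquad\Gamma=\tfrac12\sum_jp_jw_j.\tag{3}$$

In particular, if $x'$ has the same block weights as $x$ and its functions are $U_a+\delta_a$, then

$$Z(x')-Z(x)=\sum_{a=0}^k\int\Big(R_a\delta_a+\tfrac12\delta_a^2\Big).\tag{4}$$

### 2.1 Reduction to a Core

Our first statement estimates the effect of sorting a set of items between two blocks.

**Lemma 1** *Let $x$ be feasible and let $a<b$. Let $G$ be a set of items from blocks $a$ and $b$, each of weight at most $v$, with $G_b\ne\emptyset$. Obtain $x'$ by placing in block $b$ the shortest suffix of $G$ of weight at least $w(G_b)$, and the rest of $G$ in block $a$. Then $x'$ is feasible, no $\omega_l$ decreases, and*

$$Z(x')\le\Big(1+\frac v{\omega_b}\Big)Z(x)-\frac1{2\omega_b}\int\mu^2R_a,$$

*where the right-hand side refers to $x$, and*

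$$\mu(r)=\min\big\{w(\{j\in G_a:\rho_j>r\}),\ w(\{j\in G_b:\rho_j\le r\})\big\}.$$

*Proof* By (3), splitting an item into two pieces of the same ratio within its block does not change $Z-\Gamma$. We may therefore split the first item of the suffix, and begin by placing in block $b$ a suffix of weight exactly $w(G_b)$.

This preserves the block weights, replaces $U_a$ by $U_a-\mu$, and replaces $U_b$ by $U_b+\mu$. No load increases. By (4), the objective decreases by $\int\mu(R_a-R_b-\mu)$. Since $R_b+\mu\le\omega_b$ and $R_a\ge\omega_b+\mu$, we have

$$R_a-R_b-\mu\ge R_a-\omega_b\ge\frac{\mu R_a}{\omega_b+\mu}\ge\frac{\mu R_a}{2\omega_b}.$$

Now move the remaining piece of the split item to the front of block $b$. No load increases and no other item is delayed. The sum (2) thus grows by at most $v(y_b+D_b)$, and reordering block $b$ does not increase it. Finally, (2) gives $Z(x)\ge\omega_b(y_b+D_b)$. $\square$

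From now on assume that $\varepsilon=2^{-t}$ for a positive integer $t$. For each power of two $u$, round the weights in $[u,2u)$ down to multiples of $\varepsilon u$, and renumber the items. The weights remain integers, and at most $1/\varepsilon$ distinct values remain in each range $[u,2u)$. By (2) and Smith's rule, the value of each assignment changes by a factor of at most $1+\varepsilon$. Until the end of Sect. 2.3 we work with the rounded instance, whose optimum is denoted by $Z^*$.

Next we fix the blocks of all but a few items. The distinction between light and heavy items used here follows Megow and Verschae [11].

A *guess* consists of indices $\tau_1,\dots,\tau_k\in\{1,\dots,n+1\}$ and numbers $\Omega_1\ge\dots\ge\Omega_k$, each of which is zero or a power of two between $1$ and $w(N)$. The *core* $K$ of the guess is formed as follows. For each $l$ and each value $v$ with $\varepsilon\Omega_l<v<2\Omega_l$, take the $2/\varepsilon$ highest-numbered items of weight $v$, or all of them if there are fewer.

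The core items with weights in the same range $[u,2u)$ form a *class*. There are at most $k(t+1)$ classes, and

$$m:=|K|\le2k(t+1)/\varepsilon^2.$$

An assignment is *consistent* with the guess if

$$x_j=\max\big(\{0\}\cup\{l:\ w_j\le\varepsilon\Omega_l,\ j\ge\tau_l\}\big)\quad\text{for all }j\notin K.\tag{5}$$

**Lemma 2** *Some guess admits a consistent feasible assignment of value at most $(1+\varepsilon)^\kappa Z^*$.*

*Proof* Take an optimal $x$ that maximizes $\sum_jjx_j$. If $i<j$ and $w_i=w_j$, then $x_i\le x_j$. Indeed, otherwise we could interchange $i$ and $j$ in the line, which increases neither the loads nor the sum (2).

Choose $\Omega_l\le\omega_l<2\Omega_l$, with $\Omega_l=0$ if $\omega_l=0$. Every item $j\notin K$ in a block $l\ge1$ satisfies $w_j\le\varepsilon\Omega_l$. If it did not, then $2/\varepsilon$ higher-numbered items of weight $w_j$ would lie in blocks $l,\dots,k$, and their weight would exceed $2\Omega_l$.

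Now perform stages $b=k,k-1,\dots,1$. In stage $b$, for each $a<b$ in turn, apply Lemma 1 to the non-core items of blocks $a$ and $b$ that have weight at most $\varepsilon\Omega_b$. The stage is skipped if block $b$ has no non-core item. Each application preserves the property in the previous paragraph and the inequalities $\omega_l\ge\Omega_l$. It multiplies the objective by at most $1+\varepsilon$, and there are at most $\kappa$ applications.

During stage $b$, the smallest index of a non-core item in block $b$ never decreases. Let $\tau_b$ be its final value, or $n+1$ if the stage is skipped. After the stage, no item $j\notin K$ with $w_j\le\varepsilon\Omega_b$ and $j\ge\tau_b$ lies in a block below $b$. Later stages involve only blocks below $b$. Thus the final assignment satisfies (5). $\square$

### 2.2 Dynamic Programming

With one knapsack constraint, a dynamic program can store only the smallest load for each combination of the other state variables. With two constraints, load vectors can be incomparable. We now show that nesting keeps the number of undominated vectors small.

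Let $J$ be a set of items, and suppose that a vector $\varphi_j(a)$ is given for each $j\in J$ and each block $a$. The *signature* of an assignment $\xi$ of a subset of $J$ is $\sum_j\varphi_j(\xi_j)$.

For two assignments of the same subset, $\xi'$ *dominates* $\xi$ if their signatures are equal and $y_l(\xi')\le y_l(\xi)$ for all $l$. It *beats* $\xi$ if, in addition, the load vectors differ or $\xi'$ is lexicographically smaller than $\xi$. Beating is a strict partial order, and an unbeaten assignment is called *efficient*. Every assignment is dominated by an efficient one. Every restriction of an efficient assignment is efficient, since an improvement on a subset is also an improvement of the whole.

**Algorithm Eff**

1. Store the empty assignment.
2. For each item of $J$ in turn, extend every stored assignment in all $k+1$ ways. Store the extensions that are not beaten by another extension.

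By induction, the algorithm stores exactly the efficient assignments of each prefix of $J$. To count them we use the multi-valued Sauer lemma of Natarajan [12], see also Haussler and Long [7]. Its short proof is included.

**Lemma 3** *Suppose that on each subset of $J$ the signatures take at most $H$ values. Then $J$ has at most $(\kappa|J|+1)^{\kappa\log_2H}$ efficient assignments.*

*Proof* A *box* is a set $S\subseteq J$ together with a pair of distinct blocks for each item of $S$. A family $F$ of assignments *shatters* the box if all $2^{|S|}$ choices from these pairs are restrictions of members of $F$.

We first show, by induction on $|J|$, that $F$ shatters at least $|F|$ boxes. This is clear for $J=\emptyset$. Otherwise delete the last item. Let $F'$ be the family of restrictions, and let $F_{ab}$ consist of those that extend to a member of $F$ both by $a$ and by $b$. Then $|F|\le|F'|+\sum_{a<b}|F_{ab}|$. A box shattered by $F'$ is shattered by $F$. A box shattered by $F_{ab}$ is shattered by $F$ after the last item is added with the pair $\{a,b\}$. All these boxes are distinct, which completes the induction.

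Now let $F$ be the family of efficient assignments. In a shattered box, let $S'$ be the set of items that carry a given pair $a<b$. If $2^{|S'|}>H$, then two different assignments of $S'$ to blocks $a$ and $b$ have the same signature. Their loads differ by a common amount for $a<l\le b$ and agree for all other $l$. Hence one of them beats the other. This is impossible, because both are restrictions of efficient assignments.

A shattered box therefore has at most $\kappa\log_2H$ items. The number of such boxes is at most the stated bound. $\square$

For comparison, consider a linear objective: maximize the sum of non-negative profits $\pi_j(x_j)$, where $\pi_j(k)=0$, under the constraints of (1). This is the generalized incremental knapsack problem [6], see also [3]. Standard profit scaling gives signatures with $H=O(n^2/\varepsilon)$ values. For fixed $k$, Algorithm Eff then finds a $(1-\varepsilon)$-approximate solution in $(n/\varepsilon)^{O(\log n)}$ operations. The much larger lower bound of Sect. 2.4 relies on the quadratic terms.

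### 2.3 Approximation Scheme

Fix a guess. For consistent assignments we can write

$$Z(x)=Z_0+\sum_{j\in K}c_j(x_j)+Q(x).$$

Here $Z_0\ge0$ collects the terms of (1) without core items. The function $Q$ collects the terms of the first two sums in which both indices are in the core. The remaining terms give the costs $c_j(a)\ge0$.

Put $L=\lceil\varepsilon^{-1/4}\rceil$. A *segment* is a set of consecutive items of $K$. Given a partition of $K$ into segments, a *window* is a non-empty intersection of a segment and a class. For an estimate $\zeta$ of the objective, define the signature of an assignment $\xi$ of a subset of a window to consist of its $k+1$ block weights and the integer

$$\sum_j\Big\lceil\frac m{\varepsilon\zeta}\min\{c_j(\xi_j),4\zeta\}\Big\rceil.\tag{6}$$

Each block weight takes at most $2m/\varepsilon$ values, and (6) is at most $4m^2/\varepsilon$. Thus $H=2^{O(t)}$, and by Lemma 3 each subset of a window has $2^{O(t^2)}$ efficient assignments.

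Making every window efficient could be too expensive, since domination does not control $Q$. We will show that it suffices to make $k$ suitably chosen windows efficient. The capacity released in this way is at least as large as what any other single window could release. The loads of a good solution are then close to sums of efficient load vectors, and the scheme searches only near such sums.

**Algorithm Window**

1. Round the weights as in Sect. 2.1.
2. Enumerate all guesses. If the core is empty, record the assignment (5). Otherwise perform Steps 3 and 4 for every choice of
   - a partition of $K$ into at most $\gamma Lt^2$ segments, where $\gamma$ is the constant of Lemma 4;
   - a power of two $\zeta$ between $1$ and $w(N)(p(N)+D_k)$;
   - numbers $\sigma_1,\dots,\sigma_k$, where $\sigma_l$ is zero or a power of two between $1$ and $s_l$.
3. Let $q$ be the number of windows, and let $K^i$ consist of the first $i$ core items. For each $i$, use Algorithm Eff to compute the set $Y_i$ of load vectors obtained by choosing an efficient assignment of $J\cap K^i$ in every window $J$.
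4. The *profile* of an assignment of $K^i$ consists of its cost $\sum c_j+Q$, its $k+1$ block sizes and its $k+1$ block weights. Start with the empty assignment, and for $i=1,\dots,m$ do the following.

   (a) Extend each stored assignment to $K^i$ in all $k+1$ ways.

   (b) Discard an extension unless some $z\in Y_i$ satisfies $|y_l-z_l|\le(2q+1)\sigma_l$ for all $l$.

   (c) Give each remaining extension a key. To form it, round each positive profile entry down to a power of $1+\varepsilon/m$, and round each load $y_l$ down to a multiple of $\sigma_l/m$. If $\sigma_l=0$, leave $y_l$ unrounded. Store one assignment per key, together with its exact data.

   Complete the final assignments by (5) and record them.
5. Output the best feasible recorded assignment.

The next statement is the source of the exponent $1/4$.

**Lemma 4** *There is a constant $\gamma=\gamma(k)$ with the following property. Let $x$ be a best feasible assignment consistent with a guess, and let $\zeta\le Z(x)<2\zeta$. Then $K$ can be partitioned into at most $\gamma Lt^2$ segments so that replacing the restrictions of $x$ to any $k$ or fewer windows by dominating assignments increases the objective by at most $4k\varepsilon Z(x)$.*

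*Proof* For a class $G$ with weights in $[u_G,2u_G)$ and for $a<b$, let $\mu_{Gab}$ be the function $\mu$ of Lemma 1 for the set $G_a\cup G_b$. Sorting this set preserves consistency, so it cannot improve $x$. Lemma 1 with $v=2u_G$ therefore gives

$$\int\mu_{Gab}^2R_a\le4u_GZ(x).$$

This also holds if $G_b$ is empty, since then $\mu_{Gab}=0$. Consequently, the function

$$\psi=\sum_G\sum_{a<b}\frac{\mu_{Gab}^2R_a}{u_G}$$

satisfies $\int\psi=O(t)Z(x)$.

*The partition.* Define $i_1=1$ and $i_{f+1}=i_f+1+\lfloor i_f/(2L)\rfloor$. For each class $G$ and block $a$, list the items of $G_a$ in order. Mark those in positions $i_1,i_2,\dots$, counting both from the left and from the right. Since $i_{f+1}\ge(1+\frac1{2L})i_f$, each list receives $O(Lt)$ marks, and there are $O(Lt^2)$ marks in all.

Cut $K$ before and after each marked item. Also cut between consecutive core items whenever they have different values of

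$$\Big\lfloor\frac L{Z(x)}\int_0^{\rho_j}\psi\Big\rfloor.$$

This adds $O(Lt)$ cuts, so the number of segments is $O(Lt^2)$.

Consider a segment $S$ whose first and last items have ratios $r_0$ and $r_1$. By construction,

$$\int_{r_0}^{r_1}\psi\le Z(x)/L.\tag{7}$$

Suppose that $S$ has more than one item, so that it contains no marked item. If $G_a\cap S$ is non-empty, it lies strictly between positions $i_f$ and $i_{f+1}$ of its list for some $f$. It then has at most $i_f/(2L)$ items and is preceded by at least $i_f$ items of $G_a$. The same holds from the right. Since weights in a class differ by a factor of less than two,

$$w(G_a\cap S)\le\frac1L\min\{w(G_a\text{ before }S),\ w(G_a\text{ after }S)\}.\tag{8}$$

*The change of $Q$.* Make the replacements one at a time. Suppose that the current one concerns the window $J=G\cap S$. Earlier replacements have not changed $x$ on $J$, nor have they changed the weights $V_a=w(S_a)$.

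Apply (4) to the core alone, and let $\widetilde R_a$ be the corresponding functions for the current assignment. The changes $\delta_a$ vanish outside $[r_0,r_1)$. If $r_0=r_1$, then $Q$ does not change, so assume that $r_0<r_1$.

Let $\eta_l\ge0$ be the decrease of load $l$, with $\eta_0=\eta_{k+1}=0$. Then $\int\delta_a=\eta_a-\eta_{a+1}$, and hence

$$\sum_a\widetilde R_a(r_0)\int\delta_a=-\sum_{l=1}^k\big(\widetilde R_{l-1}(r_0)-\widetilde R_l(r_0)\big)\eta_l\le0.\tag{9}$$

Take $r\in[r_0,r_1)$. All core items with ratio in $(r_0,r]$ belong to $S$, so $|\widetilde R_a(r)-\widetilde R_a(r_0)|\le V_a$. Also, $|\delta_a(r)|\le w(J_a)\le V_a$ and $\sum_a\delta_a(r)=0$. Writing $\lambda_{ab}=\min\{w(J_a),w(J_b)\}$, we get

$$|\delta_a(r)|\le\min\Big\{w(J_a),\sum_{b\ne a}w(J_b)\Big\}\le\sum_{b\ne a}\lambda_{ab}.$$

By (4) and (9), the increase of $Q$ is thus at most

$$\frac32\sum_aV_a\int|\delta_a|\le\frac32\int_{r_0}^{r_1}\sum_{a<b}(V_a+V_b)\lambda_{ab}\,dr.\tag{10}$$

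We bound both factors for $a<b$ and $r\in[r_0,r_1)$, in terms of the original assignment $x$. Core items after $S$ have ratio greater than $r$, and those before $S$ have ratio at most $r$. Summing (8) over the classes gives

$$V_a+V_b\le\frac{R_a(r)+R_b(r)}L\le\frac{2R_a(r)}L.$$

Inequality (8) also gives $\lambda_{ab}\le\mu_{Gab}(r)/L$. Since $\lambda_{ab}$ is either zero or at least $u_G$,

$$\lambda_{ab}\le\frac{\lambda_{ab}^2}{u_G}\le\frac{\mu_{Gab}(r)^2}{u_GL^2}.$$

Using (7), we conclude that (10) is at most

$$\frac3{L^3}\int_{r_0}^{r_1}\psi\le\frac{3Z(x)}{L^4}\le3\varepsilon Z(x).$$

*The change of the linear part.* Let $\xi$ be the new assignment of $J$. Since (6) is preserved,

$$\sum_{j\in J}\min\{c_j(\xi_j),4\zeta\}\le\sum_{j\in J}c_j(x_j)+\varepsilon\zeta<4\zeta.$$

Thus each minimum equals $c_j(\xi_j)$, and the linear part grows by at most $\varepsilon\zeta\le\varepsilon Z(x)$. Altogether, each replacement costs at most $4\varepsilon Z(x)$. $\square$

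**Lemma 5** *In the setting of Lemma 4, there is a consistent feasible assignment $\hat x$ with $Z(\hat x)\le(1+4k\varepsilon)Z(x)$ and the following property. If $J'$ is a subset of a window and $\xi$ dominates the restriction $\hat x|_{J'}$, then*

$$y_l(\hat x|_{J'})-y_l(\xi)\le s_l-y_l(\hat x),\qquad l=1,\dots,k.$$

*Proof* Start with $x$ and perform rounds $l=1,\dots,k$. In round $l$, consider all windows not yet treated and all assignments that dominate the restrictions of $x$ to them. Choose one that reduces load $l$ the most. It can be taken to be efficient. Make this replacement and call the window treated. Stop early if all windows are treated.

The result $\hat x$ is feasible because no load increases, and Lemma 4 bounds its value.

By extending $\xi$ according to $\hat x$, we may assume that $J'$ is a whole window. In a treated window no load can be reduced. In an untreated window, the reduction of load $l$ is at most the reduction made in round $l$. Since $x$ is feasible, the latter is at most $s_l-y_l(\hat x)$. $\square$

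**Theorem 1** *For each fixed $k$ and $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate solution of problem (NQKP) can be found in $2^{O(\varepsilon^{-1/4}\log^5(1/\varepsilon))}|I|^{O(1)}$ time.*

*Proof* Take the guess from Lemma 2. If its core is empty, the assignment of that lemma is recorded in Step 2. Otherwise take $\zeta$ and the partition from Lemma 4, and $\hat x$ from Lemma 5. Choose $\sigma_l$ so that

$$\sigma_l\le s_l-y_l(\hat x)\le2\sigma_l.$$

Write $\hat x^i$ for the restriction of $\hat x$ to $K^i$. Replace its part in each window by a dominating efficient assignment. By Lemma 5, this gives a vector $z\in Y_i$ with

$$0\le y_l(\hat x^i)-z_l\le2q\sigma_l,\qquad l=1,\dots,k.\tag{11}$$

We claim that after iteration $i$ of Step 4, some stored assignment has two properties:

- its profile is entrywise at most $(1+\varepsilon/m)^i$ times the profile of $\hat x^i$;
- each of its loads $y_l$ differs from $y_l(\hat x^i)$ by at most $i\sigma_l/m$.

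This is clear for $i=0$. Given such an assignment for $i-1$, put the next item $j$ into block $b=\hat x_j$. The cost increases by

$$c_j(b)+p_jw_j+w_j\sum_{a\le b}p(K^{i-1}_a)+p_j\sum_{a>b}w(K^{i-1}_a).$$

The new profile is an affine function of the old one with non-negative coefficients, so the relative bound is preserved. The load differences do not change. By (11), the extension survives Step 4(b). The assignment stored under its key adds at most a factor $1+\varepsilon/m$ to each profile entry and at most $\sigma_l/m$ to each load difference. This proves the claim.

For $i=m$ we obtain a recorded assignment with loads at most $y_l(\hat x)+\sigma_l\le s_l$ and value at most $e^\varepsilon Z(\hat x)$. Including the rounding of the weights, the approximation ratio is at most

$$(1+\varepsilon)^{\kappa+1}(1+4k\varepsilon)e^\varepsilon=1+O(\varepsilon).$$

Dividing $\varepsilon$ by a suitable constant gives the required accuracy.

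We turn to the running time. Step 2 makes $2^{O(Lt^3)}|I|^{O(1)}$ choices. There are $q=O(Lt^3)$ windows, each contributing $2^{O(t^2)}$ efficient assignments, so $|Y_i|\le2^{O(Lt^5)}$. After Step 4(b), the rounded load vectors take at most $|Y_i|\cdot O(qm)^k$ values. Each of the $2k+3$ rounded profile entries takes $O(m|I|/\varepsilon)$ values. All steps take time polynomial in these quantities, and the total is $2^{O(Lt^5)}|I|^{O(1)}$. $\square$

### 2.4 Lower Bound

In PARTITION we are given positive integers $e_1,\dots,e_h$ with sum $2E$, and we ask whether some of them sum to $E$. This problem is NP-complete, and under the ETH it has no $2^{o(h)}|I|^{O(1)}$ time algorithm, see Jansen et al. [8].

Our reduction uses a magic square and a perturbation of it:

$$(\alpha_c)=\begin{pmatrix}8&13&12\\15&11&7\\10&9&14\end{pmatrix},\qquad(\beta_c)=\begin{pmatrix}-1&-1&0\\0&0&1\\0&0&1\end{pmatrix}.$$

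A set of cells with $\alpha$-sum $33$ has exactly three elements, and it is a row, a column or one of the two diagonals. Hence there are only two partitions of the cells into three such sets: the rows and the columns. The $\beta$-sums are $-2,1,1$ for the rows and $-1,-1,2$ for the columns.

Let $M=50h(h+1)$. For each $g=1,\dots,h$, create a *group* of nine items $(g,c)$, one per cell, with weights and *nominal sizes*

$$w_{gc}=\alpha_c(2M+g),\qquad\bar p_{gc}=\alpha_c(M+g).$$

Let $W$ and $P$ be the totals of these numbers. Both are divisible by $3$, and $P\le W\le200hM$. With $\theta=1/(4EW)$ and $k=2$, define

$$p_{gc}=\bar p_{gc}+\theta e_g\beta_c,\qquad s_l=\frac{lP}3-3\theta E,\qquad\Delta_1=\Delta_2=W.$$

Multiplying the sizes, the capacities and the $\Delta_l$ by $4EW$ makes them integers and only scales the objective. We work with the unscaled values.

Let $\bar y_l$ and $\bar Z$ denote the loads and the objective for the nominal sizes. The actual and nominal sizes of any set differ by at most $4\theta E=1/W$. By (2) and Smith's rule,

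$$|Z(x)-\bar Z(x)|\le1\quad\text{for every assignment }x.\tag{12}$$

Call a group *balanced* if its part in each block has $\alpha$-sum $33$. Call an assignment balanced if all groups are.

**Lemma 6** *A feasible balanced assignment exists if and only if PARTITION has a solution.*

*Proof* In a balanced assignment, let $B_{ga}$ be the $\beta$-sum of the part of group $g$ in block $a$. The two constraints read

$$\sum_ge_gB_{g0}\le-3E,\qquad\sum_ge_gB_{g2}\ge3E.$$

They imply $\sum_ge_g(B_{g2}-B_{g0})\ge3\sum_ge_g$. Since $B_{g2}-B_{g0}\le3$, equality must hold in each group. Thus $(B_{g0},B_{g2})$ is $(-2,1)$ for a group split into rows and $(-1,2)$ for a group split into columns.

For such an assignment, let $X$ be the sum of $e_g$ over the groups split into columns. The constraints become $X-4E\le-3E$ and $X+2E\ge3E$, that is, $X=E$. Since rows or columns can be chosen freely in each group, the lemma follows. $\square$

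**Lemma 7** *All balanced assignments have the same nominal value $Z_B\le3W^2$. Every feasible assignment that is not balanced has nominal value at least $Z_B+M$.*

*Proof* Let $x$ be feasible or balanced. In the first case $\bar y_l<lP/3+1$, and in the second $\bar y_l=lP/3$. By integrality, $\eta_l:=lP/3-\bar y_l\ge0$.

Let $A_l$ and $F_l$ be the sums of $\alpha_c$ and of $g\alpha_c$, respectively, over the items in blocks below $l$. Then

$$MA_l+F_l=\bar y_l\le33lh\,M+33l\,\frac{h(h+1)}2.$$

The last term is less than $M$, so $A_l\le33lh$. Since $w_{gc}=\bar p_{gc}+M\alpha_c$, it follows that

$$\chi_l:=\omega_l-\frac{(3-l)W}3=\eta_l+M(33lh-A_l)\ge\eta_l.$$

Apply (3) with the nominal sizes. As $\omega_1+\omega_2=W+\chi_1+\chi_2$, the terms that contain $\omega_1$ or $\omega_2$ add up to

$$
\begin{aligned}
&W(\omega_1+\omega_2)+\bar y_1(\omega_1-\omega_2)+\bar y_2\omega_2\\
&\quad=\Big(W+\frac P3\Big)(W+\chi_1+\chi_2)-\eta_1(\omega_1-\omega_2)-\eta_2\omega_2\ \ge\ W^2+\frac{PW}3.
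\end{aligned}
$$

The function $U=U_0+U_1+U_2$ does not depend on $x$. Define $Z_B=\Gamma+W^2+PW/3+\frac16\int U^2$. Then

$$\bar Z(x)\ge Z_B+\frac12\int\sum_{a=0}^2\Big(U_a-\frac U3\Big)^2.\tag{13}$$

If $x$ is balanced, then $\eta_l=\chi_l=0$ and $U_a=U/3$, so $\bar Z(x)=Z_B$. By (2), $Z_B\le W(P+2W)\le3W^2$.

Otherwise let $g$ be the last unbalanced group. The nominal ratio of group $g$ is $r_g=(M+g)/(2M+g)$, which increases with $g$. Define $r_0$ by the same formula. On $[r_{g-1},r_g)$, the three numbers $(U_a-U/3)/(2M+g)$ are integers with sum zero, and they are not all zero. Their squares add up to at least $2$. The last term of (13) is therefore at least

$$(2M+g)^2(r_g-r_{g-1})=\frac{M(2M+g)}{2M+g-1}\ge M.\qquad\square$$

**Theorem 2** *Let $k\ge2$ be fixed. Problem (NQKP) has no FPTAS unless $\mathcal P=\mathcal{NP}$. It has no approximation scheme with running time $2^{o(\varepsilon^{-1/4})}|I|^{O(1)}$ unless the ETH fails. Both statements hold even if all weights are $O(n^2)$.*

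*Proof* The instance above has $n=9h$ items and weights $O(h^2)$. By (12) and Lemmas 6 and 7, its optimum is at most $Z_B+1$ if PARTITION has a solution, and at least $Z_B+M-1$ otherwise.

Take $\varepsilon=1/(10^6h^2M)$. Since $Z_B+1\le2\cdot10^5h^2M^2$, we have $\varepsilon(Z_B+1)\le M/5<M-2$. A $(1+\varepsilon)$-approximate solution thus distinguishes the two cases. As $1/\varepsilon=\Theta(h^4)$, an FPTAS would solve PARTITION in polynomial time. A scheme of the second kind would solve it in $2^{o(h)}|I|^{O(1)}$ time.

For $k>2$, add $s_l=P+l$ and $\Delta_l=1$ for $l\ge3$. Merging blocks $2,\dots,k$ into block $2$ preserves feasibility and does not increase the objective. Hence the optimum is unchanged. $\square$

## 3 Scheduling with Fixed Non-Availability Intervals

In problem $1|h(k),Res|\sum w_jC_j$, job $j$ has processing time $p_j$ and weight $w_j$. The machine is unavailable during non-overlapping intervals $[\bar s_l,\bar s_l+\Delta_l]$ with integer endpoints, numbered from left to right.

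We first recall what is known. For one interval the problem is NP-hard, see Lee [10], and the FPTAS of [9] takes $O(n^6/\varepsilon^3)$ time. If the number of intervals is part of the input, it is strongly NP-hard, see Wang et al. [15]. For that setting, Epstein et al. [5] give a constant-ratio algorithm, and Megow and Verschae [11] give a scheme with running time $2^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}\,n\log\sum w_j$. Their scheme applies to arbitrary speed functions and has a better dependence on $n$ than ours. Our improvement concerns the dependence on $\varepsilon$ for fixed $k$.

Associate with the scheduling problem the instance of (NQKP) in which $s_l=\bar s_l-D_{l-1}$ is the machine time available before interval $l$. Every instance of (NQKP) arises in this way.

**Lemma 8** *Every schedule yields a feasible assignment of no greater value. Every feasible assignment can be converted in polynomial time into a schedule of no greater value.*

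*Proof* Given a schedule, let $x_j$ be the number of intervals that precede the completion of job $j$. The jobs with $x_j<l$ are completed by time $\bar s_l$, so $y_l\le s_l$. Moreover, $C_j$ is at least $D_{x_j}$ plus the total processing time of the jobs completed by time $C_j$. By Smith's rule, $\sum w_jC_j\ge Z(x)$.

Conversely, given a feasible $x$, process the jobs as early as possible in the order used in (2). A job $j$ of a block $a<k$ has $T_j\le s_{a+1}$, so it completes before interval $a+1$. Thus $C_j\le T_j+D_{x_j}$ for all jobs. $\square$

Theorems 1 and 2 now give the following.

**Theorem 3** *For each fixed $k\ge2$, problem $1|h(k),Res|\sum w_jC_j$ has an approximation scheme with running time $2^{O(\varepsilon^{-1/4}\log^5(1/\varepsilon))}|I|^{O(1)}$. It has no FPTAS unless $\mathcal P=\mathcal{NP}$, and no scheme with running time $2^{o(\varepsilon^{-1/4})}|I|^{O(1)}$ unless the ETH fails. The negative statements hold already for two intervals of equal length and weights $O(n^2)$.*

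## 4 Scheduling of Machine Maintenance Periods

In problem $1|C_{MP_l}\le d_l|\sum w_jC_j$, maintenance period $l$ lasts $\Delta_l$ time units and must end by time $d_l$. The jobs and the periods are sequenced without preemption. We assume that $d_1\le\dots\le d_k$, and that $d_l\ge D_l$ for all $l$, since otherwise there is no feasible schedule.

For $k=1$ this is a form of a two-agent problem of Agnetis et al. [1], and it is shown in [9, Lemma 4] to be equivalent to the resumable problem. We extend that equivalence to several periods. Associate with the maintenance problem the instance of (NQKP) with

$$s_l=\min_{i\ge l}(d_i-D_i).$$

Every instance of (NQKP) arises in this way, by taking $d_l=s_l+D_l$.

**Lemma 9** *The statement of Lemma 8 also holds for the maintenance problem and its associated instance.*

*Proof* Given a feasible assignment $x$, insert period $l$ between blocks $l-1$ and $l$. It ends at time $y_l+D_l\le d_l$, and the schedule has value $Z(x)$.

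Conversely, take a feasible schedule. Let $T'_j$ be the total processing time of the jobs up to and including $j$, and let $x_j$ be the number of indices $l$ with $s_l<T'_j$. This assignment is feasible.

If $x_j=l\ge1$, then $T'_j+D_i>d_i$ for some $i\ge l$. All of the periods $1,\dots,i$ precede job $j$, since otherwise the last of them to be performed would end after time $d_i$. Hence $C_j\ge T'_j+D_{x_j}$ for every job, and Smith's rule gives $\sum w_jC_j\ge Z(x)$. $\square$

**Theorem 4** *For each fixed number $k\ge2$ of maintenance periods, the approximation scheme and the two conditional lower bounds of Theorem 3 hold for problem $1|C_{MP_l}\le d_l|\sum w_jC_j$.*

This follows from Lemma 9 and Theorems 1 and 2.

## 5 Conclusion

Unless $\mathcal P=\mathcal{NP}$, the fully polynomial schemes for one resumable non-availability interval and for one maintenance period do not extend to two. Under the ETH, for every fixed $k\ge2$ the best dependence on the accuracy is exponential in $\varepsilon^{-1/4}$, up to a factor of $O(\log^5(1/\varepsilon))$ in the exponent.

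It remains open whether this logarithmic gap can be closed, and whether our scheme can be made strongly polynomial for fixed $\varepsilon$. For linear objectives under a fixed number of nested constraints, Lemma 3 gives a quasi-polynomial dependence on $1/\varepsilon$, and we do not know whether an FPTAS exists.
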